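# Real Permissions Prove More Programs than Rational Ones in Concurrent Separation Logic without Ghost State

Claude

*Autonomous unpublished manuscript*

## Abstract

A translational verifier can be proved sound by turning each successful verification into a separation logic proof of the input program. Ling, Dardinier, Arlt, and Müller showed that this step can fail when rational permission amounts are encoded as reals, because some specifications change their meaning. We ask whether it can fail for the program itself. Can a program that never mentions permissions have a safety proof with real amounts but none with rational amounts, whatever the annotations?

It can. We work in affine concurrent separation logic with one lock and semantic assertions, without ghost state or a rule for auxiliary variables. For every $\Sigma^1_1$ set $S\subseteq[0,1]^{\mathbb N}$, we construct a *finite-state* program with two threads that has a proof with amounts from a field $K\subseteq\mathbb R$ exactly when $S$ meets $K^{\mathbb N}$. Conversely, every program imposes a condition of this form. Hence some finite-state programs are provable over the reals but not over the hyperarithmetical reals, and provability of finite-state programs with rational permissions is $\Sigma^1_1$-complete. We also show that a permission model proves every program that a given computable model proves exactly when there is a set-valued homomorphism from the latter to the former.

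## 1 Introduction

A translational verifier encodes an annotated program into an intermediate verification language (IVL). One way to justify the encoding is *proof reconstruction*: whenever the IVL program verifies, one builds a proof of the input program in concurrent separation logic (CSL) [4, 13]. The two sides often use different permission models. A common case is a front-end logic with rational fractions and an IVL with real ones.

Reconstruction is only possible if a front-end proof exists. We therefore ask when one permission model proves every program that another proves.

### 1.1 Challenge: Proofs That Cannot Be Rounded

Consider two threads that both run the loop in Fig. 1. Each keeps a bag of tokens in a private variable `t`. Cell 0 is protected by a lock and holds another bag, the *pool*. A *move* either redistributes tokens between a thread and the pool or rewrites the pool. A thread that holds the token $W_l$ writes to cell $l$ outside the lock.

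```
while true {
  n :∈ Pairs                       // choose a pair of bags
  atomic {
    p := [0]; [0] := p
    assert (t, p) is not failing
    if (t, p) → n is a move { t := first(n); [0] := second(n) }
  }
  if W_1 ∈ t { [1] := 0 }; ...; if W_d ∈ t { [d] := 0 }
  n := 0; p := 0
}
```
*Fig. 1. One thread of a token program.*

For a first instance, let $d=1$ and use tokens $T_0=W_1,T_1,T_2,\dots$. The pool starts with $T_0$. It may be rewritten from $T_n$ to $T_{n+1}T_{n+2}$ and back, and no pair is failing.

There is an easy proof with real amounts. Give $T_n$ the weight $g^n$, where $g=(\sqrt5-1)/2$, and let each thread and the lock own the weight of their bag as permission to cell 1. A rational front-end with universal quantification can even state this annotation:
$$\forall v:\mathrm{Rat}.\ 0\le v\le \mathrm{weight}(t)\Rightarrow\mathrm{acc}([1],v).$$
The comparison is decidable in integer arithmetic, and the annotation is correct when read over the reals. Yet the program has no rational proof, with this annotation or any other (§2.2).

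### 1.2 State of the Art

Ling et al. [13] give sufficient conditions for reconstruction across different state models. Their central condition, backward satisfiability, concerns the annotations. For the rational-to-real encoding, they exhibit a postcondition with magic wands that follows from its precondition over the reals but not over the rationals. The program in their example is `skip`, and the irrational threshold is written into the specification.

This leaves open whether the mismatch is confined to specifications that talk about amounts. If it were, a better reconstruction could replace troublesome invariants by rational ones.

### 1.3 This Work

We show that no such reconstruction exists in the presence of a lock, and we determine which amounts programs can require. Say that a permission model $M$ *covers* a model $N$ if every program with a safety proof over $N$ has one over $M$. Our contributions are as follows.

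1. For computable $N$, we prove that $M$ covers $N$ iff there is a set-valued homomorphism from $N$ to $M$ (§3). When $N$ is the IVL's model, this map runs opposite to the state encoding.
2. We classify the conditions that programs impose on a $\mathbb Q$-linear space of amounts $K$ with $\mathbb Q\subseteq K\subseteq\mathbb R$. They are exactly the conditions "$S$ meets $K^{\mathbb N}$" for $\Sigma^1_1$ sets $S$, and finite-state programs with two threads realize all of them (§4).
3. We deduce that the amounts a program can force are exactly the hyperarithmetical ones, that these do not suffice, and that finite-state provability over $\mathbb Q$ or $\mathbb R$ is $\Sigma^1_1$-complete. We also compare fractions with counting permissions and tree shares (§5).

**Scope.** As in [13], our logic is affine, its assertions are sets of states, and it has no conjunction rule and no rule for auxiliary variables. Unlike [13], we use finite separation logic heaps, allow the disjunction rule, and include one lock, whose invariant need not be precise. There is no ghost state. All results compare proofs of *the same program*. Adding ghost code produces a different program, which may need fewer amounts. Our proofs are not mechanized.

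## 2 Overview: Token Systems, Forced Amounts, and Sets of Amounts

### 2.1 Proofs as Solutions

A proof of the program in Fig. 1 must say which permissions accompany each bag. In an affine logic, this is an upward-closed set of permission vectors. We will show that every proof yields such a set $\sigma(u)$ for each token $u$. A bag then receives the separating conjunction of the sets of its tokens, and each rewrite becomes an inclusion. Conversely, every solution of these inclusions yields a proof (Lemma 3).

### 2.2 Forcing an Irrational Amount

Let $U,V$ be upward-closed subsets of $K\cap[0,1]$, and let $U*V$ be the set of sums $u+v\le1$ with $u\in U$ and $v\in V$. Then
$$U*V=\{1\}\ \Longrightarrow\ U={\uparrow}u\text{ and }V={\uparrow}(1-u)\text{ for some }u\in K. \tag{1}$$
Indeed, write $1=u+v$. A smaller element of either set would give a sum below 1.

In the example of §1.1, each $\sigma(T_n)$ is a factor of $\sigma(T_0)=\{1\}$. Hence $\sigma(T_n)={\uparrow}w_n$, where $w_0=1$ and $w_n=w_{n+1}+w_{n+2}$. The solutions of this recurrence are $\alpha g^n+\beta(-1/g)^n$, and boundedness forces $\beta=0$. So $g\in K$.

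### 2.3 Finitely Many Tokens

That example needs infinitely many tokens. With two cells, however, one token can represent a whole set $X$ of numbers, as the upward closure of the antichain $\{(a,1-a):a\in X\}$. We will show that finitely many rewrites can impose clauses on such sets. For instance, they can state that $X$ is nonempty, is closed under addition modulo 1, and contains neither 0 nor 1.

No set of rationals has these properties, while the positive multiples of any irrational number, taken modulo 1, do. The program has finitely many states, but every proof of it must contain an infinite object.

## 3 Comparing Permission Models

### 3.1 Preliminaries

**Definition 1 (Permission algebra).** A *permission algebra* is a partial commutative monoid $(M,\oplus,0)$ with an element $1\ne0$ such that every $a$ has exactly one $a'$ with $a\oplus a'=1$, and $a\oplus1$ is defined only for $a=0$. It is *computable* if its carrier and the domain of $\oplus$ are decidable and $\oplus$ is computable.

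These are the effect algebras of [7]. Note that $a\oplus b=0$ implies $a=b=0$. Write $a\le b$ if $b=a\oplus c$ for some $c$. An *upset* is an upward-closed set, and $\uparrow$ denotes upward closure. For upsets, $U*V$ is the set of defined sums $u\oplus v$ with $u\in U$ and $v\in V$. This operation is associative and commutative, has unit $M$, and distributes over unions. The same definitions apply componentwise to $M^d$.

An *amount domain* is a $\mathbb Q$-linear subspace $K\subseteq\mathbb R$ containing 1, such as a subfield. It gives the permission algebra $I_K=K\cap[0,1]$. We write $K$ for $I_K$ when speaking of proofs, solutions, and covering.

**States.** A state $(s,h,\pi)$ consists of a finitely supported store $s:\mathrm{Var}\to\mathbb N$, a finite heap $h:\mathbb N\rightharpoonup\mathbb N$, and a mask $\pi:\mathbb N\to M$ that is nonzero exactly on $\operatorname{dom}h$. Two states can be added if their stores are equal, their heaps agree where both are defined, and their masks can be added pointwise. An *assertion* is an upset of states, and $\top$ is the set of all states.

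**Commands.** The primitives are `skip`, $x:=e$, the choice $x:\in D$, `assert` $b$, $x:=[e]$, $[e]:=e'$, $x:=$ `alloc`, and `free` $e$. Expressions and conditions are total computable functions of finitely many variables, and $D$ is a nonempty decidable set. Allocation adds any location outside the heap, with value 0 and permission 1.

A primitive *faults* on a false assertion, a read with permission 0, or a write or deallocation without permission 1. Commands are built with sequencing, `if`, `while`, $\parallel$, and `atomic`. Atomic bodies contain neither $\parallel$ nor `atomic`.

**Rules.** Fix a lock invariant $J$, an assertion independent of the store. The rules follow [15, 18].

- **Prim.** Infer $\{P\}a\{Q\}$ if the primitive $a$ faults in no state of $P$ and all successors lie in $Q$.
- **Seq, If, While.** These are the usual Hoare rules.
- **Par.** From $\{P_i\}c_i\{Q_i\}$ for $i=1,2$, infer $\{P_1*P_2\}\,c_1\parallel c_2\,\{Q_1*Q_2\}$, provided $P_i,c_i,Q_i$ are independent of the variables that the other thread writes.
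- **Atomic.** From $\{P*J\}c\{Q*J\}$, infer $\{P\}\,\mathtt{atomic}\ c\,\{Q\}$.
- **Struct.** From any family $\{P_i\}c\{Q_i\}$, infer $\{P\}c\{Q\}$, provided there are assertions $R_i$, independent of the variables that $c$ writes, with $P\subseteq\bigcup_iP_i*R_i$ and $Q_i*R_i\subseteq Q$ for all $i$.

Struct combines consequence, framing, and arbitrary disjunction.

**Definition 2 (Proofs).** A *program* is a command $c$ with an initial store and heap. Let $\iota$ be this initial state, with full permission to its heap. An *$M$-proof* consists of assertions $J,P$ over $M$ with $\iota\in P*J$ and a derivation of $\{P\}c\{\top\}$.

A program is *finite-state* if it does not allocate, its sets $D$ are finite lists, and its expressions and conditions are finite tables with a default value.

For commands without $\parallel$, define $\mathrm{wp}(c,Q)$ recursively. For a primitive, it is the largest precondition allowed by Prim. Sequencing and conditionals are as usual, loops use the greatest fixed point, and
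$$\mathrm{wp}(\mathtt{atomic}\ c,Q)=\{\omega:\ \omega\oplus j\in\mathrm{wp}(c,Q*J)\text{ for all }j\in J\text{ compatible with }\omega\}.$$

**Lemma 1 (Shape of derivations).**
(a) Every derivable triple has a *normal* derivation, which ends in Struct and alternates between Struct and the other rules.
(b) If $c$ contains no $\parallel$ and $\{P\}c\{Q\}$ is derivable, then $P\subseteq\mathrm{wp}(c,Q)$.

*Proof.* (a) The identity inference is an instance of Struct with frame $\top$. Consecutive uses of Struct merge into one, with frames $R_{ij}*R_i$. Now use induction on the derivation.

(b) The operator wp is monotone in $Q$. Moreover,
$$\mathrm{wp}(c,Q)*R\subseteq\mathrm{wp}(c,Q*R)$$
whenever $R$ is independent of the variables that $c$ writes. This follows by induction on $c$. For primitives, a frame has no permission to a cell that is written or freed, and a location fresh for the larger state is fresh for the smaller one. For loops, if $X$ is a post-fixed point for $Q$, then $X*R$ is one for $Q*R$. The other cases follow directly from the induction hypothesis. These two facts handle Struct in an induction on the derivation, and the remaining rules are immediate. ∎

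### 3.2 Transferring Proofs

**Definition 3 (Set-valued homomorphism).** A *homomorphism* from $N$ to $M$ assigns an upset $\tau(a)\subseteq M$ to each $a\in N$ such that $\tau(0)=M$, $\tau(1)=\{1\}$, and
$$\tau(a)*\tau(b)=\begin{cases}\tau(a\oplus b)&\text{if }a\oplus b\text{ is defined,}\\ \varnothing&\text{otherwise.}\end{cases}$$

For $a\ne0$ we have $0\notin\tau(a)$, because $\tau(a)*\tau(1)=\varnothing$. If $K\subseteq K'$, then $a\mapsto{\uparrow}a$ is a homomorphism from $I_K$ to $I_{K'}$.

**Lemma 2 (Transfer).** If there is a homomorphism from $N$ to $M$, then $M$ covers $N$.

*Proof.* Relate an $N$-state to an $M$-state by $(s,h,\pi)\lhd(s,h',\rho)$ if $h\subseteq h'$ and $\rho(l)\in\tau(\pi(l))$ for all $l$. For an assertion $P$ over $N$, let $\widehat P$ be the set of states $\Omega$ with $\omega\lhd\Omega$ for some $\omega\in P$. This is an assertion over $M$. The map $P\mapsto\widehat P$ preserves $\top$, unions, intersections with conditions on the store, and independence of variables.

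It also preserves $*$. If $\omega_1\oplus\omega_2\lhd\Omega$, split each $\rho(l)$ into parts from $\tau(\pi_1(l))$ and $\tau(\pi_2(l))$. The $i$th part is nonzero wherever $\pi_i$ is, so we obtain $\Omega=\Omega_1\oplus\Omega_2$ with $\omega_i\lhd\Omega_i$. Conversely, suppose $\omega_i\lhd\Omega_i$ and $\Omega_1\oplus\Omega_2$ is defined. Then the heaps of the $\omega_i$ agree, and each $\tau(\pi_1(l))*\tau(\pi_2(l))$ is nonempty. So $\omega_1\oplus\omega_2$ is defined and related to $\Omega_1\oplus\Omega_2$.

Finally, let $\omega\lhd\Omega$, and suppose a primitive does not fault in $\omega$. Nonzero permissions stay nonzero and full permissions stay full, so it does not fault in $\Omega$. Every step from $\Omega$ is matched by the same step from $\omega$, with related results. For allocation, this uses $h\subseteq h'$. The initial states are related too. Hence replacing every assertion $P$ by $\widehat P$ turns an $N$-proof into an $M$-proof. ∎

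### 3.3 Token Programs

Let $e_l\in M^d$ have entry 1 at position $l$ and 0 elsewhere, and let $\mathbf 1=(1,\dots,1)$. We write bags as products, with $\epsilon$ for the empty bag.

**Definition 4 (Token system).** A *token system* $\mathcal T$ consists of a dimension $d\ge1$, a decidable set of tokens including $W_1,\dots,W_d$, a bound $B\ge d$, and a decidable set of rules $A\sqsubseteq A'$ or $A\sqsubseteq\bot$. Here $A$ and $A'$ are *small* bags, meaning that they have at most $B$ tokens. We write $A\equiv A'$ for a pair of opposite rules.

An *$M$-solution* assigns an upset $\sigma(u)\subseteq M^d$ to every token $u$ such that $\sigma(W_l)={\uparrow}e_l$ and every rule holds as an inclusion. Bags are interpreted by $*$, and $\bot$ by $\varnothing$.

A pair $(t,p)$ of small bags is *failing* if $t=\epsilon$ and $p\sqsubseteq\bot$ is a rule. There are two kinds of *moves* between such pairs:

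- $(t,p)\to(t',p')$ whenever $tp=t'p'$;
- $(\epsilon,A)\to(\epsilon,A')$ whenever $A\sqsubseteq A'$ is a rule.

The program $c_{\mathcal T}$ runs two copies $c_1\parallel c_2$ of Fig. 1 with disjoint variables. Small bags and their pairs are coded as numbers. On other arguments, the operations on bags return default values. Initially both variables `t` hold $\epsilon$, cell 0 holds $A_0=W_1\cdots W_d$, and the other variables and cells $1,\dots,d$ hold 0. If $\mathcal T$ has finitely many tokens, then $c_{\mathcal T}$ is finite-state.

**Lemma 3 (Proofs are solutions).** The program $c_{\mathcal T}$ has an $M$-proof iff $\mathcal T$ has an $M$-solution.

*Proof.* Write $z\in M^d$ for the mask on cells $1,\dots,d$.

Given a solution $\sigma$, use the loop invariant "`t` is a small bag and $z\in\sigma(\mathtt t)$". Let $J$ say that cell 0 is fully owned and holds a small bag $p$ with $z\in\sigma(p)$. Initially, the lock owns everything. On entry to the atomic block, $z\in\sigma(t)*\sigma(p)$. So the pair is not failing, and after a move we have $z\in\sigma(t')*\sigma(p')$, which gives the required split. If $W_l\in t'$, then the thread's part has $z_l=1$, so its writes do not fault.

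Conversely, take an $M$-proof and put $X_i=\mathrm{wp}(c_i,\top)$. By Lemma 1,
$$\iota=\omega_1\oplus\omega_2\oplus j\qquad\text{with }\omega_i\in X_i\text{ and }j\in J,$$
where any frame has been absorbed into $j$. The fixed-point equation gives $X_i\subseteq\mathrm{wp}(\text{loop body of }c_i,X_i)$.

*Step 1: the threads start empty.* From $\omega_1$, choose $\mathtt n=(A_0,\epsilon)$ and enter the atomic block with $j$. The thread writes cell 0 and afterwards writes all other cells. Nothing faults, so $\omega_1\oplus j$ fully owns every cell. Hence $\omega_2$ has an empty heap. By symmetry, so does $\omega_1$.

*Step 2: the lock always owns the pool.* Up to its store, every state of $J$ is compatible with $\omega_1$. The atomic block writes cell 0, so every state of $J$ fully owns that cell.

*Step 3: moves give inclusions.* Let $\langle t,z\rangle$ be the state with mask $z$ on cells $1,\dots,d$, no other permissions, all heap values 0, and the initial store except that the first thread holds $t$. Let $[p,z]$ be such a state, with any store, that also fully owns cell 0 with value $p$. Define the upsets
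$$F(t)=\{z:\langle t,z\rangle\in X_1,\text{ and }z_l=1\text{ for all }W_l\in t\},\qquad H(p)=\{z:[p,z]\in J\}.$$
By Step 1, $0\in F(\epsilon)$ and $\mathbf 1\in H(A_0)$.

Let $z\in F(t)$ and $z'\in H(p)$ be compatible. The assertion in the atomic block succeeds, so $(t,p)$ is not failing. After a move to $(t',p')$, the state splits into a part in $J$ and a part from which the rest of the loop body safely reaches $X_1$. By Step 2, the former is some $[p',y']$. The latter therefore has a mask $y\in F(t')$, with $y\oplus y'=z\oplus z'$. Thus $F(t)*H(p)$ is empty for failing pairs, and
$$F(t)*H(p)\subseteq F(t')*H(p')\quad\text{for every move.}$$

*Step 4: the solution.* The move $(\epsilon,A_0)\to(A_0,\epsilon)$ gives $\mathbf 1\in F(A_0)*H(\epsilon)$. Since $F(A_0)\subseteq\{\mathbf 1\}$, we get $0\in H(\epsilon)$. So $F(\epsilon)$ and $H(\epsilon)$ are both the unit $M^d$.

The moves $(A,\epsilon)\leftrightarrow(\epsilon,A)$ now give $F(A)=H(A)$. Call this set $\sigma(A)$. The moves $(A,u)\leftrightarrow(Au,\epsilon)$ give $\sigma(Au)=\sigma(A)*\sigma(u)$ whenever $Au$ is small. The rewriting moves and the failing pairs give all the rules.

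Finally, $\sigma(W_l)\subseteq{\uparrow}e_l$ by the definition of $F$. In a decomposition of $\mathbf 1\in\sigma(W_1)*\dots*\sigma(W_d)$, the $l$th summand must therefore be $e_l$. Hence $\sigma(W_l)={\uparrow}e_l$. ∎

### 3.4 Covering

**Theorem 1 (Covering).** For every computable permission algebra $N$, there is a two-thread program $c_N$ such that the following are equivalent for every permission algebra $M$:

1. $M$ covers $N$.
2. $c_N$ has an $M$-proof.
3. There is a homomorphism from $N$ to $M$.

*Proof.* Let $d=1$, and take the elements of $N$ as tokens, with $W_1=1$. Use the rules $0\equiv\epsilon$, $\ ab\equiv(a\oplus b)$ when the sum is defined, and $ab\sqsubseteq\bot$ otherwise. Let $c_N$ be the token program. The $M$-solutions are precisely the homomorphisms, so Lemma 3 shows that (2) and (3) are equivalent. The map $a\mapsto{\uparrow}a$ is an $N$-solution, so (1) implies (2). By Lemma 2, (3) implies (1). ∎

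## 4 The Amounts That Programs Require

Theorem 1 does not apply to $N=I_{\mathbb R}$, and its programs need not be finite-state. This section addresses both points. Throughout, $K$ is an arbitrary amount domain, and no construction depends on $K$. We write $|z|=\sum_lz_l$.

### 4.1 Linear Constraints

A *gadget* is a finite set of rules that may use fresh auxiliary tokens.

**Lemma 4 (Constants).** For every rational $q\in[0,1]^d$, there is a gadget with a token $C_q$ that has a $K$-solution and forces $\sigma(C_q)={\uparrow}q$.

*Proof.* Let $n$ be a common denominator of $q$. Use the rules $E_l^n\equiv W_l$ and $C_q\equiv\prod_lE_l^{nq_l}$. They are solved by $\sigma(E_l)={\uparrow}(e_l/n)$ and $\sigma(C_q)={\uparrow}q$.

In any solution, $e_l$ is a sum of $n$ points of $\sigma(E_l)$, all multiples of $e_l$. The least of them is at most $e_l/n$, so $e_l/n\in\sigma(E_l)$. If some $z\in\sigma(E_l)$ had $z_l<1/n$, then $z+(n-1)e_l/n$ would lie in $\sigma(E_l^n)$ but not in $\sigma(W_l)$. So $\sigma(E_l)={\uparrow}(e_l/n)$. ∎

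**Lemma 5 (Half-spaces).** Let $\lambda$ be a vector of positive integers, and let $r>0$ be rational. There is a gadget for a token $U$ such that an upset $\sigma(U)$ extends to a $K$-solution iff $\lambda\cdot z\ge r$ for all $z\in\sigma(U)$.

*Proof.* Choose $n$ such that $\delta=r/n\le1/(d+1)$, and put $q_l=1-\delta/\lambda_l$. Use the gadget for $C_q$ and the rules
$$W_1\cdots W_d\sqsubseteq O,\qquad O\sqsubseteq OO,\qquad GOC_q\sqsubseteq\bot,\qquad L^{d+1}\sqsubseteq L^dG,\qquad U\sqsubseteq L^n.$$

Suppose $\sigma(U)$ lies in the half-space. Put
$$\sigma(O)=\{z:\forall l.\ z_l>0\},\qquad\sigma(G)=\{z:\exists l.\ \lambda_lz_l\ge\delta\},\qquad\sigma(L)=\{z:\lambda\cdot z\ge\delta\}.$$
The first three rules are immediate. For the fourth, a point with $\lambda\cdot z\ge(d+1)\delta$ has some $\lambda_lz_l\ge\delta$. Remove $(\delta/\lambda_l)e_l$ from it and divide the remainder into $d$ equal parts. For the fifth, divide into $n$ equal parts.

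Conversely, take any solution. The set $\sigma(O)$ is nonempty, and each of its points is the sum of two of its points. So it contains points with arbitrarily small $|z|$, and hence all points with positive coordinates.

Suppose $z\in\sigma(G)$ had $\lambda_lz_l<\delta$ for all $l$. Then $\mathbf 1-q-z\in\sigma(O)$, which contradicts the third rule. Hence $\lambda\cdot z\ge\delta$ on $\sigma(G)$.

Let $\mu$ be the infimum of $\lambda\cdot z$ on $\sigma(L)$, and suppose $\mu<\delta$. For any $z\in\sigma(L)$ with $\lambda\cdot z<\delta$, the point $(d+1)z$ lies in the unit cube. The fourth rule therefore gives
$$(d+1)\,\lambda\cdot z\ge d\mu+\delta.$$
Letting $\lambda\cdot z$ tend to $\mu$ yields $\mu\ge\delta$, a contradiction. So $\lambda\cdot z\ge\delta$ on $\sigma(L)$, and the fifth rule gives $\lambda\cdot z\ge r$ on $\sigma(U)$. ∎

**Lemma 6 (Polytopes).** Let $m$ be a positive integer, and let $\Pi\subseteq\{z\in[0,1]^d:|z|=m\}$ be a closed rational polytope, possibly empty. There is a gadget for a token $U$ such that:

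(a) in every $K$-solution, all $z\in\sigma(U)$ have $|z|\ge m$, and those with $|z|=m$ lie in $\Pi$;

(b) for every $Z\subseteq\Pi\cap K^d$, the assignment $\sigma(U)={\uparrow}Z$ extends to a $K$-solution.

*Proof.* Describe $\Pi$ within the hyperplane $|z|=m$ by inequalities $\nu\cdot z\ge r$ with integer coefficients. On this hyperplane, each is equivalent to $(\nu+k\mathbf 1)\cdot z\ge r+km$. For large $k$, all coefficients and the right-hand side are positive. Apply Lemma 5 to these inequalities and to $|z|\ge m$. ∎

### 4.2 Clauses

A *clause* has the form
$$X_1(\bar x_1)\wedge\dots\wedge X_k(\bar x_k)\wedge\psi(\bar x)\ \to\ \exists\bar y.\ Y(\bar y)\wedge\varphi(\bar x,\bar y).$$
Here $k\ge0$, the relation symbols have positive arity, and $\bar x$ lists the variables of the $\bar x_i$. The $\bar y$ are distinct fresh variables. The formulas $\psi$ and $\varphi$ are conjunctions of non-strict linear inequalities with rational coefficients.

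A *$K$-model* interprets the symbols as relations on $I_K$ so that all clauses hold. We also allow linear terms as arguments, which abbreviate fresh variables with equations, and the conclusion `false`, which abbreviates an unsatisfiable $\varphi$.

**Lemma 7 (Clauses as token systems).** From a finite set of clauses, one can compute a finite token system that has a $K$-solution iff the clauses have a $K$-model.

*Proof.* **Simplification.** Call a clause *plain* if $X_1,\dots,X_k,Y$ are distinct symbols, no variable is repeated in its atoms, and $\psi$ is a conjunction of tests $x\le1/2$.

To make a clause plain, first replace repeated variables by fresh ones and add equations to $\psi$. Next replace each premise symbol $X$ by a fresh copy $X'$, and add the plain clause $X(\bar x)\to\exists\bar y.\ X'(\bar y)\wedge\bar y=\bar x$. Finally, if $\psi$ is nonempty, write it as $\bigwedge_i\ell_i(\bar x)\le0$, with the affine functions $\ell_i$ scaled so that $|\ell_i|\le1/2$ on the unit cube. Using a fresh symbol $X''$, replace the clause by
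$$\text{premise atoms}\to X''\bigl(\bar x,(\tfrac12+\ell_i(\bar x))_i\bigr),\qquad X''(\bar x,\bar u)\wedge\textstyle\bigwedge_iu_i\le\tfrac12\to\text{conclusion}.$$
Models of the new clauses satisfy the old ones. Models of the old clauses extend to the new ones by giving the fresh symbols their least interpretations.

**Construction.** Give each argument position of each symbol its own two cells. Let $\mathrm{code}_X(\bar a)$ be the vector with entries $(a_j,1-a_j)$ on the cells of the $j$th position of $X$, and 0 elsewhere. Then $|\mathrm{code}_X(\bar a)|$ is the arity of $X$. Introduce a token $X$, constrained by Lemma 6 to the polytope of all these codes.

For each plain clause, introduce a token $V$, constrained to the polytope
$$\Pi_V=\Bigl\{\sum_i\mathrm{code}_{X_i}(\bar a_i)+\mathrm{code}_Y(\mathbf 1-\bar b)\ :\ \varphi(\bar a,\bar b)\Bigr\},$$
where all entries of $\bar a$ and $\bar b$ range over $[0,1]$. The symbols are distinct, so $\bar a$ and $\bar b$ are coordinates of this vector.

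Let $f$ be 1 on the cells of $Y$ and 0 elsewhere, so that $f=\mathrm{code}_Y(\bar b)+\mathrm{code}_Y(\mathbf 1-\bar b)$ for every $\bar b$. Let $g$ be $1/2$ on the first cell of each position tested by $\psi$, and 0 elsewhere. Add the rule
$$X_1\cdots X_k\,C_f\,C_g\ \sqsubseteq\ V\,Y\,C_g. \tag{2}$$
The vector
$$z(\bar a)=\sum_i\mathrm{code}_{X_i}(\bar a_i)+f+g$$
lies in the unit cube exactly when $\psi(\bar a)$ holds.

**From models to solutions.** Let $\sigma(X)$ be the upward closure of the codes of the tuples in $X$, and let $\sigma(V)={\uparrow}(\Pi_V\cap K^d)$. The gadgets can be solved by Lemmas 4 and 6(b). Any point on the left of (2) lies above some $z(\bar a)$ for which all premises, including $\psi$, hold. A witness $\bar b$ for the conclusion splits $z(\bar a)$ into a point of $\Pi_V$, the point $\mathrm{code}_Y(\bar b)$, and $g$. The right side is an upset, so (2) holds.

**From solutions to models.** Let $X(\bar a)$ hold iff $\mathrm{code}_X(\bar a)\in\sigma(X)$. If the premises of a clause hold at $\bar a$, then (2) gives
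$$z(\bar a)=v+y+g'\qquad\text{with }v\in\sigma(V),\ y\in\sigma(Y),\ g'\ge g.$$
Let $n$ be the total arity of the premises and $n'$ the arity of $Y$. Lemma 6(a) gives $|v|\ge n+n'$ and $|y|\ge n'$. But $|z(\bar a)|=n+2n'+|g|$, so all these bounds are tight.

Hence $g'=g$, $\ v\in\Pi_V$, and $y=\mathrm{code}_Y(\bar b)$ for some $\bar b$ over $I_K$. Thus $Y(\bar b)$ holds. Subtracting shows that $v=\sum_i\mathrm{code}_{X_i}(\bar a_i)+\mathrm{code}_Y(\mathbf 1-\bar b)$, so $\varphi(\bar a,\bar b)$ holds too. ∎

### 4.3 Classification

A set $S\subseteq[0,1]^{\mathbb N}$ is (lightface) $\Sigma^1_1$ if it is the projection of a set $C\subseteq[0,1]^{\mathbb N}\times\mathbb N^{\mathbb N}$ whose complement is a computably enumerable (c.e.) union of basic open sets. Equivalently, $S$ is defined by an arithmetical condition preceded by an existential quantifier over subsets of $\mathbb N$ [14].

**Lemma 8 ($\Sigma^1_1$ sets as clauses).** From an index of a $\Sigma^1_1$ set $S$, one can compute a finite set of clauses that has a $K$-model iff $S\cap K^{\mathbb N}\ne\varnothing$.

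*Proof.* A *box* is a subset of $[0,1]^{\mathbb N}$ given by a finite list of conditions $k/2^m\le w_j\le k'/2^m$, where $0\le k,k'\le2^m$. We first enumerate a family of *forbidden* boxes.

Represent $(x,y)\in[0,1]^{\mathbb N}\times\mathbb N^{\mathbb N}$ by $w_{2j}=x_j$ and $w_{2j+1}=2^{-y_j}$. On each odd coordinate, forbid the value 0 and all closed dyadic intervals inside the gaps $(2^{-n-1},2^{-n})$. Every rational open interval is a c.e. union of closed dyadic intervals. So each basic open set enumerated in the complement of $C$ corresponds to a c.e. union of boxes, and we forbid these too.

The sequences that avoid all forbidden boxes are exactly the representatives of points of $C$. Their odd coordinates are rational. Hence $S$ meets $K^{\mathbb N}$ iff some $w\in I_K^{\mathbb N}$ avoids all forbidden boxes.

We express this by clauses, coding $n\in\mathbb N$ as $\hat n=2^{-n}$. Start with
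$$\to\mathrm{Nat}(1),\qquad\mathrm{Nat}(x)\to\mathrm{Nat}(x/2).$$
Every c.e. relation on $\mathbb N$ is the interpretation of a symbol in the least model of finitely many definite Horn clauses over zero and successor, which can be found effectively [17]. Translate such clauses by reading zero as 1 and successor as halving, and add the premise $\mathrm{Nat}(x)$ for every variable $x$. The coded least model is a $K$-model of the translation, and it is contained in every $K$-model.

Number the lists of conditions, giving the empty list the number 0. Use the translation to define two relations:

- $\mathrm{Bad}(b)$ says that list $b$ is forbidden.
- $\mathrm{Ext}(b,j,k,k',m,b')$ says that list $b'$ is list $b$ followed by $k/2^m\le w_j\le k'/2^m$.

Add the following clauses:
$$\begin{aligned}
&\mathrm{Nat}(m)\to\mathrm{Val}(1,m,0),\\
&\mathrm{Val}(k,m,v)\wedge v+m\le1\to\mathrm{Val}(k/2,m,v+m),\\
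&\mathrm{Nat}(j)\to\exists w.\ \mathrm{Tab}(j,w),\\
&\to\mathrm{In}(1),\\
&\mathrm{In}(b)\wedge\mathrm{Ext}(b,j,k,k',m,b')\wedge\mathrm{Tab}(j,w)\\
&\qquad\wedge\mathrm{Val}(k,m,u)\wedge\mathrm{Val}(k',m,v)\wedge u\le w\le v\to\mathrm{In}(b'),\\
&\mathrm{In}(b)\wedge\mathrm{Bad}(b)\to\mathtt{false}.
\end{aligned}$$
The least interpretation of Val consists of the triples $(\hat k,\hat m,k/2^m)$ with $k\le2^m$.

Suppose $w\in I_K^{\mathbb N}$ avoids the forbidden boxes. Interpret Tab by the pairs $(\hat\jmath,w_j)$, In by the codes of the lists that $w$ satisfies, and the other symbols minimally. This is a $K$-model.

Conversely, in any $K$-model, choose $w_j$ with $\mathrm{Tab}(\hat\jmath,w_j)$ for each $j$. By induction on length, In contains the code of every list that $w$ satisfies. By the last clause, none of these lists is forbidden. ∎

For $w\in[0,1]^{\mathbb N}$, let $K_w$ be the $\mathbb Q$-span of $1,w_0,w_1,\dots$.

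**Lemma 9 (Upper bound).** For every program $c$, the set $S_c=\{w:c\text{ has a }K_w\text{-proof}\}$ is $\Sigma^1_1$, uniformly in $c$. The program has a $K$-proof iff $S_c\cap K^{\mathbb N}\ne\varnothing$.

*Proof.* If $w\in S_c\cap K^{\mathbb N}$, then $K_w\subseteq K$, and Lemma 2 gives a $K$-proof.

Conversely, take a $K$-proof with a normal derivation. Starting from $\mathbb Q$ and the root, build a countable amount domain $K_0\subseteq K$ and a countable subtree by closing under the following operations in countably many rounds.

- At a retained node other than Struct, retain all premises.
- At a retained Struct node, for each $K_0$-state in its precondition, retain one premise $i$ such that the state lies in $P_i*R_i$.
- For each product of two assertions in the retained part or in the condition $\iota\in P*J$, and for each $K_0$-state in that product, add the amounts of one witnessing split to $K_0$.

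Restrict all assertions to $K_0$-states. By the last operation, restriction commutes with the products that occur. Primitives introduce no new amounts. So the result is a $K_0$-proof, and any enumeration $w$ of $I_{K_0}$ lies in $S_c\cap K^{\mathbb N}$.

This argument also shows that $K_w$-proofs may be taken to be countable normal derivations, whose height is bounded in terms of $c$. Name states by natural numbers, writing amounts as formal rational combinations of $1,w_0,w_1,\dots$. Validity and equality of names, addition of states, and the steps of primitives are arithmetical in $w$. A proof is therefore coded by a subset of $\mathbb N$, and its correctness is arithmetical in this subset and $w$. Hence $S_c$ is $\Sigma^1_1$. ∎

**Theorem 2 (Classification).** For a class $\mathcal K$ of amount domains, the following are equivalent in the logic of §3.1:

1. Some program has a $K$-proof exactly for $K\in\mathcal K$.
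2. Some finite-state program with two threads has a $K$-proof exactly for $K\in\mathcal K$.
3. There is a $\Sigma^1_1$ set $S\subseteq[0,1]^{\mathbb N}$ with $\mathcal K=\{K:S\cap K^{\mathbb N}\ne\varnothing\}$.

The translations between programs and indices of $\Sigma^1_1$ sets are computable.

*Proof.* Clearly (2) implies (1). Lemma 9 shows that (1) implies (3). Lemmas 8, 7, and 3, applied in this order, show that (3) implies (2). ∎

## 5 Applications

### 5.1 Replacing the Rationals by a Larger Field

One might try to repair the rational-to-real encoding by giving the front-end algebraic or computable amounts. To see what is needed, we use four classical facts [16]. We represent reals and sequences of reals by binary expansions.

- **(H1)** The hyperarithmetical reals form a field $\mathrm{HYP}$ containing all computable reals. For $r\in\mathrm{HYP}$, the set $\{r\}$ is $\Sigma^1_1$.
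- **(H2)** The complement of HYP is $\Sigma^1_1$.
- **(H3)** Every nonempty $\Sigma^1_1$ set has a member computable from Kleene's $\mathcal O$ (Kleene's basis theorem).
- **(H4)** If $r$ is not hyperarithmetical in $Y$, then every nonempty $\Sigma^1_1$ set has a member $w$ such that $r$ is not hyperarithmetical in $(Y,w)$ (Kreisel's basis theorem, relativized).

A program *forces* $r$ if it has an $\mathbb R$-proof and $r\in K$ whenever it has a $K$-proof.

**Corollary 3 (Forced amounts).** A number $r\in[0,1]$ is forced by some program iff it is hyperarithmetical. In that case, some finite-state program has a $K$-proof exactly when $r\in K$.

*Proof.* For $r\in\mathrm{HYP}$, apply Theorem 2 to $\{w:w_0=r\}$. If $r\notin\mathrm{HYP}$ and $c$ has an $\mathbb R$-proof, use (H4) to choose $w\in S_c$ in which $r$ is not hyperarithmetical. Every element of $K_w$ is computable from $w$, so $r\notin K_w$. ∎

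For example, some finite-state program can be verified exactly when $\pi/4$ is an available permission amount.

**Corollary 4 (Sufficient domains).** An amount domain $K$ covers $\mathbb R$ iff $K^{\mathbb N}$ meets every nonempty $\Sigma^1_1$ subset of $[0,1]^{\mathbb N}$. In particular:

(a) some finite-state program has an $\mathbb R$-proof but no $K$-proof for any $K\subseteq\mathrm{HYP}$;

(b) the countable field of reals computable from $\mathcal O$ covers $\mathbb R$;

(c) there is no least amount domain that covers $\mathbb R$.

*Proof.* The criterion follows from Theorem 2. For (a), use $\{w:w_0\notin\mathrm{HYP}\}$ and (H2). For (b), use (H3).

For (c), fix $r\notin\mathrm{HYP}$ and list the countably many nonempty $\Sigma^1_1$ sets. By (H4), we can choose a member of each in turn so that $r$ is never hyperarithmetical in the members chosen so far. The span of 1 and all their coordinates covers $\mathbb R$ and omits $r$. A least covering domain would therefore lie inside HYP, contradicting (a). ∎

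### 5.2 Deciding Whether a Proof Exists

**Corollary 5 (Complexity).** The set of finite-state programs with a $\mathbb Q$-proof is $\Sigma^1_1$-complete. So is the set of those with an $\mathbb R$-proof. Hardness holds for two threads.

*Proof.* The two conditions say that $S_c$ contains the zero sequence and that $S_c$ is nonempty. Both are $\Sigma^1_1$ by Lemma 9.

For hardness, let $A\subseteq\mathbb N$ be $\Sigma^1_1$. Let $S_n$ be the whole cube if $n\in A$ and empty otherwise. This set is $\Sigma^1_1$ uniformly in $n$. Theorem 2 computes from $n$ a finite-state program that has a proof, over either domain, iff $n\in A$. ∎

### 5.3 Counting Permissions and Tree Shares

*Counting permissions* [1] are the formal amounts $k\varepsilon$ and $1-k\varepsilon$ for $k\in\mathbb N$, where $\varepsilon$ is infinitesimal and sums above 1 are undefined. *Tree shares* [5] form the countable atomless Boolean algebra, with disjoint join as addition. Both are computable permission algebras.

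**Corollary 6 (Standard models).**
(a) Counting permissions neither cover nor are covered by any amount domain.
(b) Tree shares cover $\mathbb R$, but $\mathbb R$ does not cover tree shares.

*Proof.* (a) By (1), a homomorphism from counting permissions to $I_K$ would have $\tau(\varepsilon)={\uparrow}u$ with $u>0$. Then $\tau(k\varepsilon)$ is empty for large $k$, although it is a factor of $\tau(1)$. By Theorem 1, $K$ does not cover counting permissions.

For the other direction, every $K$ covers the algebra $\{0,\frac12,1\}$ by Lemma 2. Consider a homomorphism from this algebra to counting permissions. Two elements of $\tau(\frac12)$ sum to 1, so one of them is some $k\varepsilon$. Then $2k\varepsilon\in\tau(1)$, which is impossible. Apply Theorem 1 again.

(b) By Lemma 9, a program with an $\mathbb R$-proof has a $K$-proof for some countable $K$. The finite unions of intervals $[a,b)$ with endpoints in $I_K$ form a countable atomless Boolean algebra, which is therefore isomorphic to tree shares. Let $\tau(a)$ consist of the sets of length at least $a$. A set of length at least $a+b$ can be cut at a point of $K$ into parts of lengths $a$ and at least $b$. So $\tau$ is a homomorphism, and Lemma 2 applies.

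Conversely, let $a,a'$ be complementary nonzero tree shares. By (1), a homomorphism to $I_{\mathbb R}$ sends one of them, say $a$, to ${\uparrow}u$ with $u\le\frac12$. Then $\tau(a)*\tau(a)$ is nonempty, although $a\oplus a$ is undefined. Apply Theorem 1. ∎

Thus a computable front-end model can match every safety proof over the reals, although no field of hyperarithmetical numbers can.

## 6 Related Work

The question comes from Ling et al. [13], who extend the reconstruction method of Dardinier et al. [4] to different state models. Their rational-to-real counterexample shows that a particular entailment does not transfer. Our programs have a trivial postcondition, mention no amounts, and admit no alternative rational proof. This is consistent with their soundness theorem, which restricts the annotations and concerns a language without locks. It is also consistent with their expectation that real-valued verification results remain trustworthy: what is missing is a rational derivation.

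Fractional permissions are due to Boyland [2]. Bornat et al. [1] introduced counting permissions and argued by example that the two models suit different programs. Dockins et al. [5] designed tree shares to support both splitting and counting. Corollary 6 makes such comparisons in terms of the programs that are provable. Farka et al. [6] study morphisms of partial commutative monoids as a specification tool. Deriving a homomorphism from a canonical instance, as Theorem 1 does, is an idea of Chandra and Merlin [3]. Token programs resemble credit-recovery algorithms for termination detection.

The incompleteness of concurrent program logics without auxiliary variables goes back to Owicki and Gries [12]. Hayman and Winskel [9] give an incompleteness example for CSL. Undecidability is also known for assertion logics, recently including the logic of bunched implications [8]. These results do not address which amounts a program's proof requires.

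The closest technical precedent is the work of Jeż and Okhotin [10]. They show that equations over sets of integers with union and addition define exactly the hyperarithmetical sets as unique solutions, and that solvability is $\Sigma^1_1$-complete, even with addition alone. Their work already shows the computational strength of sumset constraints. Our systems range over upsets of a bounded cube and have only full permissions as constants. Lemmas 5–7 recover linear constraints in that setting, which lets us classify the domains over which solutions exist. Lemma 3 connects these systems to CSL. The logic's use of imprecise lock invariants without the conjunction rule follows [11, 18].

## 7 Conclusion and Future Work

In affine CSL with one lock and no ghost state or auxiliary variables, real permissions prove more programs than rational ones. The conditions that programs impose on the available amounts are exactly the $\Sigma^1_1$ existence conditions of Theorem 2, and finite-state programs already impose all of them.

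Our finite-state construction uses many cells and imprecise invariants. It remains open how few cells are needed, and which amounts finite-state programs can force when lock invariants must be precise.
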